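# Fractional Influence Maximization with Affine Activation Needs Randomness to Reach 1 − 1/e in Polynomially Many Value Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to divide a discount budget among the $n$ users of a social network when each user adopts with a probability that is affine in the discount. The influence function is an arbitrary monotone submodular function, accessed by value queries. Bhimaraju et al. state that a deterministic greedy algorithm achieves ratio $1-1/e$ in this setting with $O(n^2)$ queries. We show that, once users may adopt without a discount, no deterministic algorithm with polynomially many queries achieves this ratio. With $n^d$ queries and $n$ large, the ratio is at most $1-1/e-\Omega(d^{-4})$, even if all users have the same activation function. In contrast, a randomized algorithm achieves $1-1/e$ with polynomially many queries. We also give a deterministic $(1-1/e-\epsilon)$-approximation. For fixed small $\epsilon$ and large $n$, the deterministic query complexity of that ratio therefore lies between $n^{\Omega(\epsilon^{-1/4})}$ and $n^{O(1/\epsilon)}$. The lower bound covers general threshold networks with submodular thresholds, but not independent cascades.

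## 1 Introduction

A firm that promotes a product by word of mouth has to decide which users receive its incentives. Kempe et al. [8] showed that, in standard diffusion models, the expected number of adopters is a monotone submodular function of the initial adopters. When every incentive is all or nothing, the greedy algorithm therefore achieves ratio $1-1/e$ [11]. No algorithm with polynomially many queries to the function achieves a larger constant [10, 14], so randomness does not improve the ratio.

Umrawal et al. [13] extended the greedy guarantee to partial discounts, where a discount $y$ activates a user with probability $y$. Bhimaraju et al. [1] consider activation probabilities $a_vy+b_v$. Their Theorem 1 states that a deterministic greedy algorithm still achieves $1-1/e$ with $O(n^2)$ queries. This is correct when all offsets $b_v$ are zero, but a small example in Sec. 2 shows that it fails for positive offsets. One would expect a different selection rule, or a larger polynomial number of queries, to restore the guarantee.

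Our main result is that no such repair exists for general monotone submodular influence functions. For fixed $d$ and large $n$, every deterministic algorithm with $n^d$ queries has ratio at most $1-1/e-\Omega(d^{-4})$. This holds for a constant budget and a common activation function $y+b$ with $b=O_d(1/n)$, which is a very small change to the model of [13]. Two algorithms, built from known techniques, complement the bound. Sampling achieves $1-1/e$ with polynomially many queries, and a deterministic algorithm achieves $1-1/e-\epsilon$ with $(n/\epsilon)^{O(1/\epsilon)}$ queries.

The closest lower bound we know is [15, Theorem 18]: under a cardinality constraint, deterministic algorithms need $\Omega(n^{4/3})$ queries to achieve $1-1/e$. No superquadratic bound is possible there, because greedy works. For matroid constraints, Buchbinder and Feldman [3] achieve $1-1/e-\epsilon$ deterministically with $O_\epsilon(n^2)$ value queries. Our bound rules out every guarantee of the form $O_\epsilon(n^{O(1)})$ for affine activation. They also ask whether submodular maximization ever needs randomness. Our answer concerns an objective that is an expectation of the queried function, and does not settle the question for matroids. Adoption without incentives was studied by Sun et al. [12], who give $(1-1/e-\epsilon)$-approximations for choosing seeds.

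Sec. 2 gives the model and the example. Sec. 3 proves the lower bound, Sec. 4 gives the two algorithms, and Sec. 5 lists open questions.

## 2 Mathematical Model

We use the notation of [1]. Let $V$ be a set of $n$ nodes, and let $\sigma:2^V\to\mathbb R_{\ge0}$ be monotone and submodular with $\sigma(\emptyset)=0$. A discount $y_v$ puts node $v$ into the initial set $S_0$ with probability $f_v(y_v)=a_vy_v+b_v$, independently of the other nodes. Here $a_v>0$ and $0\le b_v<1$. With $\bar y_v=(1-b_v)/a_v$, the problem is

$$
\text{maximize } F(y)=\mathbb E[\sigma(S_0)]\quad\text{subject to}\quad \sum_v y_v\le K,\quad 0\le y_v\le \bar y_v. \tag{GFIM}
$$

Let $y^*$ be an optimal solution. An algorithm knows $K$ and all $f_v$. It learns about $\sigma$ by adaptively querying exact values $\sigma(S)$ of arbitrary sets. Only queries are counted.

We write $S+v$ for $S\cup\{v\}$ and $u_+$ for $\max(u,0)$. The *marginals* of a set function $g$ are $g(v\mid S)=g(S+v)-g(S)$. Its *second differences* are $g(v\mid S+u)-g(v\mid S)$ for distinct $u,v\notin S$. It is submodular exactly when these are nonpositive.

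The algorithm of [1] repeatedly picks the node maximizing $a_v\sigma(v\mid S)$, where $S$ is the set picked so far, and gives it the largest feasible discount. Its analysis uses that at most one activation probability lies strictly between $0$ and $1$. Positive offsets invalidate this step.

**Example.** Let $f_v(y)=y+b$ with $b>0$, and let $K=1-b$. Take two hubs, each pointing to its own $M$ leaves, and $k$ further nodes pointing to the first hub. All edges transmit with probability $1$. The algorithm spends its budget on one of the $k$ nodes and obtains $(1+b)M+O(k)$. Spending it on the second hub gives at least $(2-(1-b)^k)M$. As $M\to\infty$ and then $k\to\infty$, the ratio tends to $(1+b)/2$. For $b=0.2$, this is $0.6<1-1/e$.

## 3 Lower bound for deterministic algorithms

This section proves our main result. The hard instance has a small group of nodes $W$ that hides the optimal seeds $O$, as in [10]. A large group $U$ supplies the random set $R$ of nodes that adopt without a discount. A deterministic algorithm queries few subsets of $U$, and $R$ resembles none of them. We can therefore make $R$ more valuable than the queried sets when it is combined with $O$, and less valuable when it is combined with the algorithm's choice.

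**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every integer $d\ge1$ there is an integer $r$ such that the following holds for all sufficiently large $n$. Let $K=r$ and $f_v(y)=y+r/n$ for all $v$. For every deterministic algorithm making at most $n^d$ queries, there is a monotone submodular $\sigma:2^V\to[0,1]$ with $\sigma(\emptyset)=0$ on which its output $y$ satisfies*

$$F(y)\le\Big(1-\frac1e-\frac{c}{d^4}\Big)F(y^*).$$

Fix $d$ and put $\Lambda=16d$. The proof uses three lemmas.

**Separating queried sets from random sets.** The first lemma gives a rank function that is small on queries and nearly full on random sets. It is modeled on Kolmogorov complexity, which is submodular up to logarithmic terms (see [7]). We give a direct counting proof.

**Lemma 2.** *Fix an integer $L\ge1$, and let $n$ be large. Let $n/2\le|U|\le n$, and let $\mathcal Q$ be a family of at most $n^d+1$ subsets of $U$, each of size at most $L$. There is a submodular function $\rho$ on the subsets of $U$ of size at most $L$, with $\rho(\emptyset)=0$ and marginals in $[0,1]$, such that:*

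1. *$\rho(Q)\le d+1$ for all $Q\in\mathcal Q$;*
2. *for each $j\le L$, all but an $O_L(n^{-1/2})$ fraction of the $j$-sets $T$ have $\rho(T)\ge j-1$.*

*Proof.* Let $\omega=1/(22L^2)$, and assume $L\le n^\omega$ and $|\mathcal Q|\le n^{d+\omega}$. We generate families of sets in levels. Level $0$ consists of $\binom Uj$ and $\mathcal Q\cap\binom Uj$ for $0\le j\le L$.

For a family $A$ of $j$-sets and a $(j-1)$-set $T$, let $\deg_A(T)$ count the members of $A$ containing $T$. Given families $A,A'$ of $j$-sets of level at most $\ell$ and an integer $0\le i\le1/\omega$, form

$$
\begin{aligned}
A^+&=\{T+u: T\in A,\ u\in U\setminus T\},\\
A_i&=\{T: n^{i\omega}\le\deg_A(T)<n^{(i+1)\omega}\},\\
A*_iA'&=\{T+u+v: T\in A_i,\ T+u\in A,\ T+v\in A',\ u\ne v\}.
\end{aligned}
$$

Those that are new, and whose set size lies in $[0,L]$, have level $\ell+1$. Counting gives

$$|A^+|\le n|A|,\qquad |A_i|\le n^{(1-i)\omega}|A|,\qquad |A*_iA'|\le n^{(i+2)\omega}|A'|.$$

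Define

$$\hat\rho(T)=\min_{A\ni T}\big(\log_n|A|+\omega\cdot\operatorname{level}(A)\big).$$

Level $0$ gives $0\le\hat\rho(T)\le|T|$, and $\hat\rho(Q)\le d+\omega$ for $Q\in\mathcal Q$. The first two operations show that the marginals of $\hat\rho$ lie in $[-2\omega,1+\omega]$.

Let $A$ and $A'$ attain the minima for $T+u$ and $T+v$. By symmetry, assume $\operatorname{level}(A)\le\operatorname{level}(A')$. Choose $i$ with $T\in A_i$. Then $T+u+v\in A*_iA'$. The levels of these two families exceed those of $A$ and $A'$, respectively, by at most one. Hence

$$\hat\rho(T)+\hat\rho(T+u+v)\le\hat\rho(T+u)+\hat\rho(T+v)+5\omega.$$

It follows that

$$\rho(T)=\frac{\hat\rho(T)+5\omega\big(L|T|-\binom{|T|}2\big)}{1+(5L+1)\omega}$$

is submodular with marginals in $[0,1]$. Also $|\rho-\hat\rho|\le11L^2\omega=1/2$, which gives item 1.

A $j$-set with $\hat\rho(T)<j-1/2$ lies in a family of size less than $n^{j-1/2}$ and level at most $L/\omega$. The number of such families is bounded in terms of $L$ alone. This gives item 2. ∎

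**A smooth template.** We will describe a set by a point $z=(o,x,t,s,h)$. After scaling, $o$ counts its nodes in $O$ and $x$ counts its other nodes in $W$. Its part in $U$ has rank $t$ and size $t+s$. The coordinate $h$ measures the distance of that part from the queries.

The domain is $\mathcal B_\infty=\{z\ge0: o,t,h\le1\}$. Adding a node will move $z$ in a direction from

$$\mathcal D=\{e_o,e_x\}\cup\mathcal D_U,\qquad \mathcal D_U=\{\lambda e_t+(1-\lambda)e_s+\kappa e_h:\ \lambda,\kappa\in[0,1]\}.$$

Coordinate subscripts on functions denote partial derivatives. Call a smooth function $\psi$ *$\delta$-admissible* on a domain if, throughout it and for all $p,p'\in\mathcal D$,

$$\psi_t\ge\psi_s, \tag{A1}$$

$$\partial_p\psi\ge-\delta, \tag{A2}$$

$$\partial_p\partial_{p'}\psi+\Lambda|\psi_h|\cdot\mathbf 1[p,p'\in\mathcal D_U]\le\delta. \tag{A3}$$

**Lemma 3.** *There is an absolute constant $c_0>0$ such that, with $\tau=c_0/\Lambda^2$, some smooth $\psi$ is $0$-admissible on $\mathcal B_\infty$ and satisfies:*

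1. *$\psi(0)=0$, and $\psi=1$ whenever $o=t=1$;*
2. *$\psi(0,x,1,s,h)\le1-(1+\tau^2)/e$ whenever $x+s\le1$ and $h\ge1/2$.*

*Proof.* Fix a smooth nondecreasing $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\Theta''=\theta$, with $\Theta=0$ on $(-\infty,0]$. Then $0\le\Theta(u)\le u_+^2/2$ and $(u-1)_+\le\Theta'(u)\le u_+$.

Fix also a smooth nondecreasing $q$ that vanishes on $(-\infty,-1]$, has $q(0)=6$, is convex on $(-\infty,4]$, and is constant on $[5,\infty)$. Let $C_1\ge1$ bound $q$, $q'$ and $|q''|$. Put

$$w=\frac1{288C_1\sqrt\Lambda},\qquad \tau=c_1w^4,\qquad\alpha=1-\tau,$$

where $c_1>0$ is a sufficiently small absolute constant. Implied constants in this proof are absolute and independent of $c_1$. Note that $\tau^2w^{-4}=c_1\tau$.

With $\xi=(1-x)/w$ and $\eta=(1-s-t)/w$, define

$$
\begin{gathered}
\mu(x)=\tfrac{w^2}{40}\Theta(\xi),\qquad \nu(x)=\theta(3-\xi),\qquad m(x)=1-\mu-\tau^2\nu,\\
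J=e^{-\alpha x-\tau s},\qquad \pi=h\,q(\eta)+C_1\Theta(\eta-3)+\tfrac1{72}\Theta(\eta+3).
\end{gathered}
$$

The template is $\psi=1-\Psi_1-\Psi_2-\Psi_3$, where

$$
\begin{aligned}
\Psi_1&=mJ\,[\alpha(1-o)+\tau(1-t)],\\
\Psi_2&=\mu\,[\alpha e^{-x}(1-o)+\tau e^{-s}(1-t)],\\
\Psi_3&=\tau^2\nu\, e^{-x}(1-o)\,\pi.
\end{aligned}
$$

The first term alone would give $1-1/e+O(\tau^2)$ in item 2. The third pushes this below $1-1/e$. The second will keep $O$ hidden in Lemma 4.

*Step 1: the function $\pi$.* For $p,p'\in\mathcal D_U$ with $h$-components $\kappa,\kappa'$,

$$
\begin{aligned}
\partial_p\pi&=\kappa q-\tfrac1w\big[hq'+C_1\Theta'(\eta-3)+\tfrac1{72}\Theta'(\eta+3)\big],\\
\partial_p\partial_{p'}\pi&=\tfrac1{w^2}\big[hq''+C_1\theta(\eta-3)+\tfrac1{72}\theta(\eta+3)\big]-\tfrac{\kappa+\kappa'}{w}q'.
\end{aligned}
$$

We always have $hq''+C_1\theta(\eta-3)\ge0$. For $\eta\le-1$, both $q$ and $q'$ vanish. For $\eta\ge-1$, the first expression is at most $C_1-1/(72w)<0$, and the second is at least $1/(72w^2)-2C_1/w\ge\Lambda C_1$. Thus

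$$\pi\ge0,\qquad\partial_p\pi\le0,\qquad\partial_p\partial_{p'}\pi\ge\Lambda|\pi_h|. \tag{1}$$

Since $\eta\le1/w$, both $\pi$ and $|\partial_p\pi|$ are $O(w^{-2})$. They vanish for $s\ge2$, while for $s\le2$ we have $e^{-x}\le2J$.

*Step 2: admissibility.* For $x\ge0$ we have $0\le\mu\le1/80$, and both $-\mu'$ and $\mu''$ lie in $[0,1/40]$. Also $0\le\nu'=O(w^{-1})$ and $|\nu''|=O(w^{-2})$. So $G=me^{-\alpha x}$ satisfies $G,-G',G''\ge0.9e^{-\alpha x}$.

Hence $\Psi_1$ and $\Psi_2$ are sums of products of nonnegative, nonincreasing, convex functions of separate variables. Their first partial derivatives are nonpositive, their second partial derivatives are nonnegative, and they do not involve $h$. For $p\in\mathcal D_U$ with $t$-component $\lambda$, differentiation also gives

$$
\begin{gathered}
-\partial_x\Psi_1,\ \ \partial_x^2\Psi_1,\ \ \partial_x\partial_p\Psi_1\ \ge\ \tfrac\tau2(1-o)J,\\
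\partial_o\partial_x\Psi_1\ge\tfrac12J,\qquad \partial_o\partial_p\Psi_1\ge\tfrac\tau2(1-\lambda)J.
\end{gathered}\tag{2}
$$

By (1), $-\Psi_3$ satisfies every case of (A2) and (A3) with $\delta=0$ that does not involve $e_x$. For the remaining cases, Step 1 gives

$$|\partial_x\Psi_3|,\ |\partial_x^2\Psi_3|,\ |\partial_x\partial_p\Psi_3|=O(c_1\tau)(1-o)J,\qquad |\partial_o\partial_x\Psi_3|=O(c_1\tau)J.$$

These are dominated by (2). So $\psi$ satisfies (A2) and (A3), and moreover

$$\psi_{ox}\le-\tfrac14J,\qquad\partial_o\partial_p\psi\le-\tfrac\tau2(1-\lambda)J. \tag{3}$$

The term $\Psi_3$ depends on $s,t$ only through $s+t$. Therefore

$$\psi_t-\psi_s=\tau mJ(\alpha o+\tau t)+\tau\mu e^{-s}t\ \ge\ \tfrac\tau2\,oJ, \tag{4}$$

which gives (A1).

*Step 3: values.* Item 1 follows from the definition and $\nu(0)=0$. At $o=0$ and $t=1$, we have $\psi_x-\psi_s\ge J/2-\tau J-O(c_1\tau)J\ge0$. Together with $\psi_x\ge0$, this bounds the value in item 2 by

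$$\psi(0,1,1,0,h)=1-(1-\tau^2)\alpha e^{-\alpha}-\tau^2\pi/e.$$

Here $\pi\ge6h\ge3$, and $\alpha e^{-\alpha}=(1-\tau)e^{\tau}/e\ge(1-\tau^2)/e$. Item 2 follows. ∎

**Hiding the optimum.** We next modify the template so that queries reveal neither $o$ nor $t$. The logarithmic cutoff below follows the smoothing technique in [14].

**Lemma 4.** *Let $B\ge1$, $\delta>0$, and $\mathcal B=\{z\in\mathcal B_\infty:o+x+t+s\le B+1\}$. For the function $\psi$ constructed above, there are $\varrho_0>0$ and a smooth function $\tilde\psi$ that is $\delta$-admissible on $\mathcal B$, with $\tilde\psi(0)=0$ and $|\tilde\psi-\psi|\le\delta$ on $\mathcal B$, such that*

$$\tilde\psi(o,x,t,s,0)=\tilde\psi(0,o+x,0,t+s,0)\quad\text{whenever } o+t\le\varrho_0. \tag{5}$$

*Proof. Step 1: hidden nodes do not look better than other nodes.* Let $E(x,s)$ be the value of $\psi_x-\psi_o$ at $o=t=h=0$. With $\pi$ evaluated there,

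$$E=-\mu' I+\tau^2\nu'\,(J-e^{-x}\pi),\qquad I=\alpha e^{-x}+\tau e^{-s}-J.$$

We claim that $E\ge0$. Convexity gives $I\ge0$, so we may assume $\nu'(x)\ne0$. Then $2\le\xi\le3$, so $-\mu'\ge w/40$ and $\eta-3\le(x-s)/w$.

Since $\Theta(\eta+3)\le(\eta-3)_+^2+36$, we have $\pi\le C_1(\eta-3)_+^2+1/2$. Since $e^{-x}\le2J$ wherever $\pi\neq0$,

$$J-e^{-x}\pi\ge-C_1(x-s)_+^2/w^2.$$

This proves the claim if $s\ge x$. Otherwise $s<x<1$, and strong convexity gives $I\ge\alpha\tau(x-s)^2/(2e)$. Hence

$$E\ge(x-s)^2\Big[\frac{\alpha\tau w}{80e}-O(c_1\tau w)\Big]\ge0.$$

We also have $\mu''I\ge0$, $I_x\le J$ and $I_s\le\tau J$. Differentiating $E$ therefore gives

$$E_x\le\tfrac1{40}J+O(c_1\tau)J\le\tfrac14J,\qquad E_s\le\tfrac\tau{40}J+O(c_1\tau)J\le\tfrac\tau4J. \tag{6}$$

*Step 2: equalizing the first derivatives.* From here on, implied constants may depend on everything already fixed. For small $\epsilon_1>0$, let

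$$\zeta(o)=\epsilon_1(1-e^{-o/\epsilon_1}),\qquad\varphi=\psi+\zeta(o)E(x,s).$$

Then $0\le\zeta\le\min(o,\epsilon_1)$, $0\le\zeta'\le1$ and $\zeta''\le0$.

By (4) and (6), $\varphi$ satisfies (A1). By (3), (6) and $E\ge0$, it satisfies with zero error the cases of (A2) and (A3) that involve $e_o$. The other cases change by $O(\epsilon_1)$ on the compact set $\mathcal B$. Fix $\epsilon_1$ so that $\varphi$ is $\delta/2$-admissible and within $\delta/2$ of $\psi$ on $\mathcal B$. At $o=t=h=0$ we now have $\varphi_o=\varphi_x$ and $\varphi_t=\varphi_s$.

*Step 3: the cutoff.* Let $\bar\varphi(z)=\varphi(0,o+x,0,t+s,h)$. The linear map used here sends each of $\mathcal B$, $\mathcal D$ and $\mathcal D_U$ into itself. So $\bar\varphi$ is $\delta/2$-admissible, with $\bar\varphi_t=\bar\varphi_s$.

Put $\Delta=\varphi-\bar\varphi$ and $\varrho=o+t+h$. Both $\Delta$ and its gradient vanish at $\varrho=0$. Hence $|\Delta|\le C\varrho^2$ and $\|\nabla\Delta\|\le C\varrho$ on $\mathcal B$, for some $C$.

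For small $\epsilon_2>0$, let $\chi(\varrho)=\theta(2+\epsilon_2\ln\varrho)$, with $\chi(0)=0$. It equals $0$ for $\varrho\le\varrho_0:=e^{-2/\epsilon_2}$ and $1$ for $\varrho\ge e^{-1/\epsilon_2}$. Also $\chi'\ge0$, and both $\varrho\chi'$ and $\varrho^2|\chi''|$ are $O(\epsilon_2)$. Define

$$\tilde\psi=(1-\chi)\bar\varphi+\chi\varphi+C\int_0^\varrho u^2\chi'(u)\,du.$$

Then (5) holds, $\tilde\psi(0)=0$, and $|\tilde\psi-\varphi|\le2Ce^{-2/\epsilon_2}$. Condition (A1) holds because

$$\tilde\psi_t-\tilde\psi_s=\chi\,(\varphi_t-\varphi_s)+\chi'\,(\Delta+C\varrho^2)\ge0.$$

Up to $O(\epsilon_2)$, the gradient and Hessian of $\tilde\psi$ are the convex combinations of those of $\bar\varphi$ and $\varphi$ with weights $1-\chi$ and $\chi$. Conditions (A2) and (A3) are convex in the gradient and Hessian. Taking $\epsilon_2$ small completes the proof. ∎

**Proof of Theorem 1.** Put $\gamma=\tau^2/100$, $B=\lceil3/\gamma\rceil$ and $\delta=\gamma/(B+2)^2$. Take $\tilde\psi$ and $\varrho_0$ from Lemma 4. Choose $r$ sufficiently large in terms of these, and put $L=(B+1)r$. Finally let $n$ be sufficiently large, and split $V$ into $W$ and $U$ with $|W|=\lceil\sqrt n\rceil$.

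*Step 1: a family of instances.* Suppose we are given:

- a set $O\subseteq W$ with $|O|\le r$;
- a submodular function $\rho$ on the subsets of $U$ of size at most $L$, with $\rho(\emptyset)=0$ and marginals in $[0,1]$;
- a function $H:2^U\to[0,1]$ with $H(\emptyset)=0$, marginals in $[0,1/r]$, and second differences of absolute value at most $\Lambda/r^2$.

For $|S|\le L$ and $T=S\cap U$, define $z(S)\in\mathcal B$ by

$$o=\frac{|S\cap O|}r,\quad x=\frac{|S\cap W|}r-o,\quad t=\min\Big(1,\frac{\rho(T)}r\Big),\quad s=\frac{|T|}r-t,\quad h=H(T).$$

Adding a node changes $z$ by $p/r$ for some $p\in\mathcal D$. By (A2), the marginals of $\tilde\psi(z(S))$ are at least $-\delta/r$.

To bound its second differences, write $z=z(S)$ and

$$z(S+u)=z+\tfrac pr,\qquad z(S+u+v)=z+\tfrac{p+p'}r,\qquad z(S+v)=z+\tfrac{p''}r.$$

Unless both $u$ and $v$ lie in $U$, we have $p'=p''$. If both do, then $p'-p''=\iota(e_s-e_t)+\kappa e_h$. Here $\iota\ge0$ by submodularity of $\min(r,\rho)$, and $|\kappa|\le\Lambda/r$. In that case (A1) gives

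$$\tilde\psi(z+p'/r)-\tilde\psi(z+p''/r)\le\Lambda|\tilde\psi_h(z)|/r^2+O(r^{-3}).$$

In every case, Taylor's theorem gives

$$\tilde\psi\big(z+\tfrac{p+p'}r\big)-\tilde\psi\big(z+\tfrac pr\big)-\tilde\psi\big(z+\tfrac{p'}r\big)+\tilde\psi(z)=\partial_p\partial_{p'}\tilde\psi(z)/r^2+O(r^{-3}).$$

All points used lie in $\mathcal B$, which is convex and down-closed. The implied constants depend only on $\tilde\psi$, $B$ and $\Lambda$. By (A3), the second differences of $\tilde\psi(z(S))$ are at most $2\delta/r^2$ for large $r$.

With $\ell=|S|/r$, the function

$$g(S)=\tilde\psi(z(S))+\delta\ell(2B+4-\ell)+\ell/B$$

is therefore submodular on sets of size at most $L$. It has $g(\emptyset)=0$ and marginals at least $1/(Br)$. In particular, $g(S)\ge1$ for $Br\le|S|\le L$.

Define $\sigma(S)=\min(1,g(S))$ for $|S|\le L$, and $\sigma(S)=1$ otherwise. This function is monotone and submodular. Indeed, for $|S|<Br$ the required inequalities at $S$ follow by truncating $g$, and for $|S|\ge Br$ all values involved equal $1$. Moreover,

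$$\psi(z(S))-\gamma\le g(S)\le\psi(z(S))+3\gamma\quad\text{for }|S|\le3r. \tag{7}$$

*Step 2: the adversary.* Let $\sigma_0$ be the instance with $O=\emptyset$, $\rho\equiv0$ and $H\equiv0$. Run the algorithm on $\sigma_0$, and let $y$ be its output. Call a query *small* if it has size at most $L$. Let $\mathcal Q$ consist of $\emptyset$ and the intersections of the small queries with $U$. Take $\rho$ from Lemma 2.

A uniformly random $r$-subset $O$ of $W$ meets a given small query in more than $2d$ nodes with probability $O(n^{-d-1/2})$. Also $\mathbb E\sum_{v\in O}y_v\le r^2/\sqrt n$. So we can fix $O$ with $|O|=r$ that meets every small query in at most $2d$ nodes and has $\sum_{v\in O}y_v\le2r^2/\sqrt n$.

For $T\subseteq U$, let $T'$ keep each element of $T$ independently with probability $\Lambda/r$. Put

$$D(T)=\min\Big(\Lambda,\ \min_{Q\in\mathcal Q}|T\setminus Q|\Big),\qquad H(T)=\mathbb E[D(T')]/\Lambda.$$

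The marginals of $D$ lie in $\{0,1\}$, so its second differences lie in $[-1,1]$. Passing to $H$ multiplies these bounds by $1/r$ and $\Lambda/r^2$, respectively. Hence $H$ meets the conditions of Step 1.

Let $\sigma$ be the instance defined by $O$, $\rho$ and $H$. Every small query has $h=0$ and $o+t\le(3d+1)/r\le\varrho_0$. By (5), $\sigma$ and $\sigma_0$ agree on it. Both functions equal $1$ on all other queries. So the algorithm also outputs $y$ on $\sigma$.

*Step 3: the two values.* Under $y$, write $S_0=R\cup Y$, where each node independently joins $R$ with probability $r/n$, joins $Y$ with probability $y_v$, or joins neither. With probability $1-O(r^{-1/3})-o_n(1)$, all of the following hold:

- $\big||R|-r\big|\le r^{2/3}$ and $|Y|\le r+r^{2/3}$, by Chebyshev's inequality.
- $R\subseteq U$ and $Y\cap O=\emptyset$, by union bounds.
- $\rho(R)\ge|R|-1$, by Lemma 2, since $R\cap U$ is uniform given its size.
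- $|R\cap Q|\le d$ for all $Q\in\mathcal Q$, since each $Q$ fails with probability at most $(Lr/n)^{d+1}$.

On this event, take $T\subseteq R$ with $|T|=\lceil0.9r\rceil$. Then $D(T')\ge\min(\Lambda,|T'|)-d$. The variable $|T'|$ has mean in $[0.9\Lambda,\Lambda]$ and variance at most $\Lambda$. Since $\Lambda=16d$,

$$H(S_0\cap U)\ge H(T)\ge(0.9\Lambda-\sqrt\Lambda-d)/\Lambda\ge1/2.$$

Thus $|S_0|\le3r$, and $z(S_0)$ satisfies

$$o=0,\qquad t\ge1-O(r^{-1/3}),\qquad x+s\le1+O(r^{-1/3}),\qquad h\ge1/2.$$

The Lipschitz constant of $\psi$ on $\mathcal B$ does not depend on $r$. Lemma 3, (7) and $\sigma\le1$ now give

$$F(y)\le1-(1+\tau^2)/e+4\gamma.$$

On the other hand, giving discount $1-r/n$ to every node of $O$ is feasible and yields the initial set $O\cup R$. On the same event, this set has $o=1$ and $t\ge1-O(r^{-1/3})$. Hence $F(y^*)\ge1-2\gamma$. The ratio is at most $1-1/e-\tau^2/4$, and $\tau^2=c_0^2/(16d)^4$. ∎

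**Threshold networks.** The hard instances can be realized in the general threshold model of [8] with submodular threshold functions [9]. Add $n$ followers, each with in-neighborhood $V$ and threshold function $\sigma$. Give them the same activation function as the other nodes. The influence of a set $S$ is

$$|S|+(n-|S\setminus V|)\,\sigma(S\cap V),$$

which one query to $\sigma$ determines. The objective becomes $nF(y|_V)+O(r)$. Since $(2n)^d\le n^{d+1}$ for large $n$, Theorem 1 with $d+1$ gives the bound $1-1/e-\Omega(d^{-4})$ for these networks.

## 4 Approximation algorithms

We now show that polynomially many queries suffice if we allow either randomness or a fixed loss $\epsilon$. Both results hold for all instances of Sec. 2. The first is a standard sampling argument.

**Proposition 5.** *A randomized algorithm with $O(n^7)$ queries returns a feasible $y$ with $\mathbb E F(y)\ge(1-1/e)F(y^*)$.*

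*Proof.* Let $R$ and $X_y$ contain each $v$ independently with probabilities $b_v$ and $y_v/\bar y_v$, respectively. Put $g(A)=\mathbb E[\sigma(A\cup R)-\sigma(R)]$. Then $F(y)=F(0)+\mathbb E g(X_y)$. Let $\tilde g$ be the empirical version of $g$ from $\Theta(n^5)$ samples of $R$. Run the greedy algorithm of [1] on $\tilde g$, with slopes $1/\bar y_v$ and zero offsets.

If all nodes receive $\bar y_v$, the output is optimal. Otherwise the whole budget is spent. When the set picked so far is $A$, the gap $\mathbb E\tilde g(X_{y^*})-\tilde g(A)$ is at most $K\max_v\tilde g(v\mid A)/\bar y_v$. So after spending $y_v$, the gap is at most $1-y_v/K$ times its previous value. By the AM–GM inequality, the ratio achieved for $\tilde g$ is at least

$$\beta=1-(1-1/n)^n\ge1-1/e+1/(6n).$$

By Hoeffding's inequality and a union bound, with probability at least $1-1/(12n)$ we have

$$|\tilde g(v\mid A)-g(v\mid A)|\le\sigma(\{v\})/(24n^2)\quad\text{for all }v,A.$$

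Every feasible $y$ has $(y_v/\bar y_v)\sigma(\{v\})\le F(y^*)$. Summing marginals gives $|\mathbb E\tilde g(X_y)-\mathbb Eg(X_y)|\le F(y^*)/(24n)$. On this event the output has ratio at least $\beta-1/(12n)$, and the claim follows. ∎

This proof also shows why Theorem 1 cannot hold for independent cascades, whose influence functions are weighted coverage functions [8]. One sample that estimates $\Pr[R\cap C=\emptyset]$ within $1/(24n^2)$ for all $C\subseteq V$ works for every coverage function. Exhaustive search finds such a sample without any queries.

Our deterministic algorithm, Alg. 1, follows continuous greedy [5]. It stores distributions of small support as in [2], and combines independent random sets as in [3]. For an explicitly stored random set $Y$, the operation $\mathrm{Insert}(v,p)$ adds $v$ to the outcomes of total probability $p$ on which $g(v\mid Y)$ is largest. It splits at most one outcome and increases $\mathbb Eg(Y)$ by at least $p\,\mathbb Eg(v\mid Y)$.

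> **Algorithm 1.** Deterministic algorithm for (GFIM)
>
> **Input:** $\sigma$, the functions $f_v$, the budget $K$, an integer $\ell\ge2$.
> **Output:** A feasible discount vector $y$.
>
> 1. Maintain the exact joint law of a set $Z$ and a counter $k$, initially $(\emptyset,0)$.
> 2. For $j=1,\dots,\ell(\ell-1)$:
>    - (a) Let $g(A)=\mathbb E[\sigma(A\cup Z)\mid k<2\ell]$. Set $Y\gets\emptyset$ and $y^j\gets0$.
>    - (b) For each $v$, call $\mathrm{Insert}(v,b_v/\ell)$.
>    - (c) Repeat $n$ times: among the nodes not yet picked in this round, pick $v$ maximizing $m_v=a_v\mathbb Eg(v\mid Y)$. Set $y^j_v\gets\min(\bar y_v,K-\sum_uy^j_u)$ and call $\mathrm{Insert}(v,a_vy^j_v/\ell)$.
>    - (d) Update the law: if $k<2\ell$, then with probability $1/\ell$ add an independent copy of $Y$ to $Z$ and increment $k$.
> 3. Return the average $y$ of the vectors $y^j$.

**Theorem 6.** *For $0<\epsilon\le1/2$ and $\ell=\lceil3/\epsilon\rceil$, Alg. 1 makes $(n/\epsilon)^{O(1/\epsilon)}$ queries and returns a feasible $y$ with $F(y)\ge(1-1/e-\epsilon)F(y^*)$.*

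*Proof.* Each $Y$ has at most $2n+1$ outcomes, and $Z$ is a union of at most $2\ell$ such outcomes. This gives the query bound. Each $y^j$ is feasible, so $y$ is feasible.

Fix a round. Since $Y$ only grows, the rates $m_v$ recorded when the nodes are picked are nonincreasing. Hence $y^j$ maximizes $\sum_vm_vy_v$ over feasible vectors. Marginals at the end of the round are no larger than at insertion. So the final $Y$ satisfies

$$\mathbb Eg(Y)-g(\emptyset)\ \ge\ \frac1\ell\sum_vf_v(y_v^*)\,\mathbb Eg(v\mid Y)\ \ge\ \frac1\ell\big(F(y^*)-\mathbb Eg(Y)\big).$$

The second inequality holds because $g$ is monotone and submodular and $g\ge\sigma$. Rearranging gives $\mathbb Eg(Y)-g(\emptyset)\ge(F(y^*)-g(\emptyset))/(\ell+1)$.

By Chebyshev's inequality, $\Pr[k<2\ell]\ge1-1/\ell$ throughout. Each round therefore increases $\mathbb E\sigma(Z)$ by at least

$$\frac{(1-1/\ell)F(y^*)-\mathbb E\sigma(Z)}{\ell(\ell+1)}.$$

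After the last round,

$$\mathbb E\sigma(Z)\ge(1-1/\ell)\big(1-e^{-(\ell-1)/(\ell+1)}\big)F(y^*)\ge(1-1/e-3/\ell)F(y^*).$$

It remains to show $F(y)\ge\mathbb E\sigma(Z)$. Let $Z'$ be formed by taking, in each round, a Poisson number of independent copies of $Y$, with mean $1/(\ell-1)$. Since $1-e^{-1/(\ell-1)}\ge1/\ell$, we can couple the two processes so that $Z\subseteq Z'$. By Poisson thinning, $Z'$ is a union of fixed sets that are present independently. Since $f_v$ is affine,

$$\Pr[v\in Z']\le\sum_j\frac{f_v(y^j_v)}{\ell(\ell-1)}=f_v(y_v).$$

We finish as in [3, Lemma 3.4]. Replace a set that is present with probability $p$ by two parts $A$ and $A'$, each present independently with probability $p$. If $C$ is the union of the other sets present, the expected value changes by

$$p(1-p)\big[\sigma(C\cup A)+\sigma(C\cup A')-\sigma(C)-\sigma(C\cup A\cup A')\big]\ge0.$$

Splitting down to singletons makes the nodes independent without changing their probabilities. Monotonicity then gives $\mathbb E\sigma(Z')\le F(y)$. ∎

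## 5 Conclusion

For general monotone submodular influence in the value-oracle model, a small common offset makes randomness necessary to reach $1-1/e$ with polynomially many queries. Deterministic algorithms can come within any fixed $\epsilon$ of this ratio, but the exponent of $n$ must grow polynomially in $1/\epsilon$, unlike for matroid constraints [3, 4]. The constant in Theorem 1 is very small, so the theorem limits provable guarantees and says little about practical performance.

Two questions remain open. The first is to locate the exponent between $\epsilon^{-1/4}$ and $\epsilon^{-1}$. The second is whether, for independent cascades, the exhaustive search in Sec. 4 can be replaced by a polynomial-time construction, perhaps using small sample spaces as in [6].
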